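# Sharp Rank Selection for Tensor Adapters in a Gaussian Model with Random Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-adaptive fine-tuning methods such as dEBORA write a tensor update as a weighted sum of rank-one terms and rely on an $\ell_1$ budget to remove the superfluous ones. We determine which terms survive in a linear model with Gaussian measurements and noise. The true update has order $d\ge3$, side $n$, and $k$ independent, uniformly random components, whose weights are at most a fixed multiple of the noise level. We allow $k$ up to a small constant times $n^{d-1}$, and require at least a large constant times $kn$ samples. For any fixed penalty above the limiting spectral norm of the noise, with high probability every global minimizer has one term for each component above an explicit threshold, and no other term. Only components in an arbitrarily narrow window around the threshold are left undecided. As the penalty decreases, the threshold approaches a constant $s_c$, about $2.090$ for $d=3$. This constant is optimal: no test can detect a weaker component when the noise variance is known only up to a factor $1+o(1)$.

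## 1 Introduction

Low-rank adaptation fine-tunes a frozen network through an update with few parameters (Hu et al., 2022). The appropriate rank is rarely known in advance, so adaptive methods start with too many components and remove some during training (Zhang et al., 2023). In dEBORA (Zangrando et al., 2025), the update is a matrix or a tensor in canonical polyadic (CP) form, and an $\ell_1$ constraint on its weights performs the selection.

The identification theorem of that work is local. Assuming strict complementarity, an iterate that lies on the face of a stationary point, and close enough to it, stays on that face. The statistical question remains: does the selected face describe the update that generated the data? For matrices, one can study this through singular value thresholding. Tensors have no comparable formula, and they can have far more components than the dimension of any mode.

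We answer the question for Gaussian measurements and random components, with weights bounded by a fixed multiple of the noise level. In this model, the penalized estimator treats each component as if it were alone in the noise. This holds for $k\le cn^{d-1}$ components and $N\ge kn/c$ samples. Up to the small constant $c$, these are the limits set by counting parameters. We obtain the selected set, the fitted weights and the accuracy of every selected factor. A matching lower bound shows that the smallest attainable selection threshold is the detection threshold, including its constant.

Our results concern global minimizers, with the same data used for factors and weights. We do not analyze the sample split of dEBORA, and we make no claim about running time.

Section 2 discusses earlier work, and Section 3 states the model and the two theorems. Section 4 treats boundedly many components. Section 5 passes to a growing number of them, and Section 6 concludes. All proofs are in the appendices.

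## 2 Related Work

**Convex CP decomposition.** An $\ell_1$ penalty on CP weights is the tensor nuclear norm, or equivalently a Lasso over a continuous dictionary (Elvira et al., 2020). Kivva & Potechin (2020) prove that it identifies up to $n^{d/2}/\mathrm{polylog}(n)$ random components without noise, and they give a polynomial-time algorithm. Jha et al. (2026) study decomposition algorithms beyond that scale. Raskutti et al. (2019) bound the estimation error of convex tensor regression. Our subject is exact selection in noise, as studied for vectors by Wainwright (2009). We use nondegenerate dual certificates in the manner of Duval & Peyré (2015), but our noise is not small compared with the components.

**Spiked tensors.** For one symmetric spike, Jagannath et al. (2020) show that maximum likelihood attains the detection threshold. The nonsymmetric formulas for the maximal value and the overlaps appear in Seddik et al. (2024), under a convergence assumption. Chen et al. (2021) study detection with several spikes, allowing their number to grow as $o(n^{(d-2)/4})$. To our knowledge, no sharp threshold for selecting noisy components was known when $k$ exceeds $n$.

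**Random landscapes.** We use the limiting spectral norm of a Gaussian tensor, due to Dartois & McKenna (2024) and Bates & Sohn (2025). Our Kac–Rice computations follow Auffinger et al. (2013) and Ben Arous et al. (2019). The transfer of exponentially likely properties from a planted model goes back to Achlioptas & Coja-Oghlan (2008). The lower bound uses a truncated second moment, as in Perry et al. (2020).

## 3 Rank Selection via an $\ell_1$ Penalty

Fix $d\ge3$ and give $(\mathbb R^n)^{\otimes d}$ the Frobenius norm $\|\cdot\|$. An *atom* is a tensor $x=x^{(1)}\otimes\dots\otimes x^{(d)}$ with unit factors. The spectral norm $\|V\|_\sigma$ is the maximum of $\langle V,x\rangle$ over atoms. The *tangent space* at $x$ is spanned by the tensors obtained by replacing one factor of $x$ with an arbitrary vector. We write $P_x$ for the orthogonal projector onto it.

Let $a_1,\dots,a_k$ be atoms whose factors are independent and uniform on the sphere. We observe $G$ and

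$$y=\mathcal AT+\xi/\sqrt n,\qquad T=\sum_{j=1}^k s_ja_j,\qquad \mathcal A=G/\sqrt N. \tag{1}$$

Here $G\in\mathbb R^{N\times n^d}$ and $\xi\in\mathbb R^N$ are independent and standard Gaussian, and are independent of the atoms. Thus the deterministic weights $s_j$ are measured in units of $\sqrt{n/N}$ times the standard deviation of the noise in one sample. An adapter with $r$ slots is fitted by solving

$$\min_{t\in\mathbb R^r_{\ge0},\ \text{atoms }b_1,\dots,b_r}\ \frac12\Big\|y-\mathcal A\sum_{i=1}^r t_ib_i\Big\|^2+\lambda\|t\|_1. \tag{2}$$

This is the penalized form of the dEBORA problem with unit-norm factors, when both levels use the same loss.

For $0<z<1/(d-1)$, define

$$s(z)=z^{-1/2}(1-z)^{1-d/2},\qquad v(z)=z^{-1/2}+(d-1)z^{1/2},$$

$$F(z)=(d-1)z-1/z-d\log z-(d-2).$$

The functions $s$ and $v$ are decreasing. Since $F(0^+)=-\infty$, $F(1)=0$ and $F'(z)=(1-z)(1-(d-1)z)/z^2$, the function $F$ has exactly one root $z_c$ in this interval. Put

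$$E=v(z_c),\qquad s_c=s(z_c).$$

Numerically, $(E,s_c)\approx(2.870,2.090)$ for $d=3$ and $(3.588,2.811)$ for $d=4$.

The quantity $F(z)/(2d)$ is the complexity of the spherical $d$-spin model at energy $v(z)/\sqrt d$, so $E/\sqrt d$ is its ground state energy. A *noise tensor* $Z$ has independent $N(0,1/n)$ entries. It satisfies

$$\|Z\|_\sigma\to E\quad\text{in probability} \tag{3}$$

(Bates & Sohn, 2025, Corollary 2.11).

For $s>s_c$, let $z_s$ solve $s(z_s)=s$ and set $\mu(s)=v(z_s)$. For $s\le s_c$, set $\mu(s)=E$. Given $\lambda>E$, let $s_\lambda$ be the solution of $\mu(s_\lambda)=\lambda$.

**Theorem 3.1 (Rank selection).** *Fix $d\ge3$, $\lambda>E$, $\bar s<\infty$ and $0<\varepsilon<s_\lambda-s_c$. There is $c>0$ with the following property. Suppose that, in model (1),*

$$n\ge1/c,\qquad 1\le k\le cn^{d-1},\qquad kn\le cN,\qquad s_1,\dots,s_k\in[0,\bar s].$$

*Then, with probability at least $1-\varepsilon$, the following holds for every $r\ge k$ and every global minimizer of (2). After zero weights are discarded and equal atoms are merged, its terms $(t_j,b_j)$ can be indexed by a set $J$ such that*

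$$\{j:s_j\ge s_\lambda+\varepsilon\}\ \subseteq\ J\ \subseteq\ \{j:s_j>s_\lambda-\varepsilon\}.$$

*Moreover, for all $j\in J$ and all modes $l$,*

$$|t_j-(\mu(s_j)-\lambda)|\le\varepsilon,\qquad \big|\langle b_j^{(l)},a_j^{(l)}\rangle^2-(1-z_{s_j})\big|\le\varepsilon.$$

As $\lambda\downarrow E$, we have $s_\lambda\downarrow s_c$. So if all weights exceed $s_c$ by a fixed margin, a penalty slightly above $E$ selects exactly $k$ terms. The next theorem shows that the constant $s_c$ cannot be lowered.

**Theorem 3.2 (Optimality).** *Fix $d\ge3$ and $s\in(0,s_c)$, and let $n\to\infty$ with $N/n\to\infty$. Let $k\ge1$ and $s_1,\dots,s_{k-1}$ be arbitrary. Consider model (1) with $s_k=s$, and the model obtained by deleting the last component and multiplying the noise variance by $1+s^2n/N$. The total variation distance between the two laws of $(G,y)$ tends to zero. If $N/n^2\to\infty$, this also holds without changing the noise variance.*

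## 4 A Bounded Number of Components

For sequences of random tensors, write $V\simeq V'$ if they can be coupled so that $\|V-V'\|\to0$ in probability. Our first step shows that lowering the highest peak of a spiked tensor to the level $E$ restores pure noise in this sense.

**Proposition 4.1 (Deflation).** *Let $s=s_n\ge0$ converge. Let $Y=sa+Z$, where $a$ is a uniform atom and $Z$ is an independent noise tensor, and let $b$ be the atom maximizing $\langle Y,\cdot\rangle$. Then $\|Y\|_\sigma-\mu(s)\to0$ in probability, and*

$$Y-(\mu(s)-E)\,b\ \simeq\ Z.$$

*If $\lim s_n>s_c$, the factors of $b$ can be signed so that $\langle b^{(l)},a^{(l)}\rangle-\sqrt{1-z_s}\to0$ in probability for every $l$.*

The proof is in Appendix B. Together with (3), the proposition gives, uniformly over atoms $x$,

$$\langle Y,x\rangle\le\mu(s)-\tfrac12(\mu(s)-E)\|x-b\|^2+o(1). \tag{4}$$

It suffices to prove Theorem 3.1 along sequences with $n\to\infty$, $k=o(n^{d-1})$ and $kn=o(N)$. We condition on $\xi$ and use only that $\kappa=\|\xi\|/\sqrt N\to1$. In particular, a relative error $o(1)$ in the noise variance is harmless. From now on,

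$$Z=G^\top\xi/(\sqrt n\,\|\xi\|).$$

This is a noise tensor independent of the $a_j$.

Fix $s_0\in(s_c,s_\lambda)$. Let $b_j^\circ$ be the maximizing atom of $\max(s_j,s_0)a_j+Z$, and define

$$t_j^\circ=(\mu(s_j)-\lambda)_+,\qquad D_j^\circ=s_ja_j-t_j^\circ b_j^\circ,\qquad \rho(x)=\min\Big\{1,\min_j\|x-b_j^\circ\|^2\Big\}.$$

Two atoms are *nearly orthogonal* if their factors have inner product $o(1)$ in every mode. A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cn}$, once each $o(1)$ is replaced by a fixed tolerance. Constants $c,C$ may depend on all fixed parameters.

**Lemma 4.2.** *There is $c_0\in(0,\lambda-E)$ such that, for every fixed $m$, the following hold w.o.p., with bounds uniform over the choice of weights in $[0,\bar s]$.*

*(a) We have $\|Z\|_\sigma=E+o(1)$ and $\|s_ja_j+Z\|_\sigma=\mu(s_j)+o(1)$ for all $j$. Each $b_j^\circ$ satisfies (4) and the overlap formula at strength $\max(s_j,s_0)$.*

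*(b) For $i\ne j$, both $a_i$ and $b_i^\circ$ are nearly orthogonal to both $a_j$ and $b_j^\circ$.*

*(c) For every set $I$ of at most $m$ indices and every atom $x$,*

$$\Big\langle Z+\sum_{j\in I}D_j^\circ,\,x\Big\rangle\le\lambda-c_0\rho(x)+o(1).$$

The proof is in Appendix C.

## 5 Decoupling of Many Components

Consider (2) with no restriction on the number of slots. This is a convex problem in $X=\sum t_ib_i$, and the minimum is attained by Carathéodory's theorem. By duality, the residual $y-\mathcal AX$ is the projection of $y$ onto $\{w:\|\mathcal A^\top w\|_\sigma\le\lambda\}$. With $U=T-X$, the dual tensor

$$W=\mathcal A^\top(y-\mathcal AX)=\kappa Z+\mathcal A^\top\mathcal AU$$

is therefore the same for all minimizers, and $\|W\|_\sigma\le\lambda$. Every atom with positive weight is a *contact point*, meaning that $\langle W,b\rangle=\lambda$.

We will raise the weights gradually through the vectors $\theta s$, for $\theta\in\{0,n^{-d},2n^{-d},\dots,1\}$. Let $\mathcal E$ be the event that the design bounds of Lemma A.2 hold, and that Lemma 4.2 holds for all these vectors. In this definition, we let the tolerances decrease to zero and $m$ increase to infinity slowly enough that $\mathbb P(\mathcal E)\to1$.

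For any one of these weight vectors and a small fixed $\delta>0$, put

$$\Delta=\max_x\big(\langle W,x\rangle-\lambda+c_0\rho(x)\big),\qquad \mathcal G=\mathcal E\cap\{\Delta\le2\delta\}.$$

The goal is to improve $\Delta\le2\delta$ to $\Delta\le o(1)$.

**Lemma 5.1 (Structure).** *If $\delta$ is small enough, then on $\mathcal G$ there are atoms $b_1,\dots,b_k$ with $\|b_j-b_j^\circ\|^2\le3\delta/c_0$ and*

$$\lambda-\langle W,x\rangle\ge c\min_j\|x-b_j\|^2\quad\text{for all atoms }x. \tag{5}$$

*Every minimizer has the form $X=\sum_{j\le k}t_jb_j$, and $\|U\|\le C\sqrt k$.*

A *sample* $\omega$ consists of $G$ and the factors of the $a_j$. We compare samples using

$$\operatorname{dist}(\omega,\omega')^2=\sum_{j,l}\|a_j^{(l)}-a_j'^{(l)}\|^2+\|G-G'\|_F^2/n.$$

Primes denote quantities computed from $\omega'$.

**Lemma 5.2 (Comparison).** *Let $\omega,\omega'\in\mathcal G$ be at distance at most a fixed $K$. Then*

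$$\|U-U'\|+\|W-W'\|_\sigma+\Big(\sum_jt_j\min_i\|b_j-b_i'\|^2\Big)^{1/2}\le C(K+K^2),$$

*where $C$ does not depend on $K$. Moreover, uniformly over atoms $x$,*

$$\langle W-W',x\rangle=\langle Z-Z'+U-U',x\rangle+o(1). \tag{6}$$

The next lemma is the central step. An atom is described by $O(n)$ bits to fixed accuracy. By concentration, an exceptional sample can therefore be compared with one at bounded distance for which that atom is typical. Lemma 5.2 then confines the exceptional behavior to boundedly many components. Write $D_j=s_ja_j-t_jb_j$ and $t_*=\max_jt_j$.

**Lemma 5.3 (Localization).** *The following hold on $\mathcal G$, outside an event of exponentially small probability.*

*(a) If $b_i$ is a contact point and $j\ne i$, then $b_i$ is nearly orthogonal to $a_j$ and $b_j^\circ$. It is also nearly orthogonal to $b_j$ when $b_j$ is a contact point.*

*(b) For each fixed $\eta>0$ there is a constant $m$ with the following property. For every minimizer and every atom $x$, there is a set $I$ with $|I|\le m$ and*

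$$\Big|\Big\langle W-Z-\sum_{j\in I}D_j,\,x\Big\rangle\Big|+\max_{j\notin I}|\langle D_j,x\rangle|\le\eta(1+t_*).$$

These lemmas are proved in Appendix D. Appendices E and F prove the two theorems.

## 6 Conclusion

In a Gaussian model with random components and bounded signal-to-noise ratios, an $\ell_1$ penalty on CP weights selects components down to the detection threshold. It does so for ranks and sample sizes within constant factors of the parameter-counting limits. Our constants depend on the upper bound $\bar s$ for the weights. Removing this dependence, and treating modes of very different sizes, are left open.

## A Auxiliary Results

**Concentration.** Tensorizing the logarithmic Sobolev inequalities for spheres and Gaussians (Ledoux, 2001) gives, for any two sets of samples,

$$\mathbb P(A)\,\mathbb P(B)\le C\exp\big(-cn\operatorname{dist}(A,B)^2\big). \tag{7}$$

The same holds, in Frobenius distance, for a noise tensor or its projection $Z^\perp$ onto a subspace. We use two consequences.

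*Coupling criterion.* Suppose that, uniformly over Borel sets $A$,

$$\mathbb P(V\in A)\le e^{o(n)}\,\mathbb P(Z^\perp\in A)^{1/2}+o(1). \tag{8}$$

Then $V\simeq Z^\perp$. Indeed, if $\mathbb P(Z^\perp\in B)\ge\eta$, then (7) and (8) place $V$ in the $\eta$-neighborhood of $B$ with probability $1-o(1)$. So the Prokhorov distance tends to zero, and Strassen's theorem gives the coupling.

*Sign argument.* Changing the signs of two factors of $a_i$ preserves the law of the sample and leaves the tensor $a_i$ unchanged. Let $\varphi$ be odd under this change, and defined on a set $\mathcal C$ invariant under it. Suppose that for each $\eta>0$ there is $K>0$ such that, for large $n$, $\varphi$ varies by at most $\eta$ between samples of $\mathcal C$ at distance at most $K$. The sets $\mathcal C\cap\{\varphi>\eta\}$ and $\mathcal C\cap\{\varphi<-\eta\}$ then have equal probability and are at distance at least $K$. By (7), both are exponentially unlikely.

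**Nearly orthogonal atoms.** For boundedly many pairwise nearly orthogonal atoms $x_j$ and any atom $x$, the arithmetic–geometric mean inequality gives

$$\sum_j|\langle x_j,x\rangle|^{2/3}\le\frac13\sum_{l=1}^3\sum_j\langle x_j^{(l)},x^{(l)}\rangle^2\le1+o(1). \tag{9}$$

The *cap* of an atom $b$ is the set of atoms within distance $1/2$ of it.

**Lemma A.1.** *Given $\gamma,L>0$, there are $\eta,c>0$, independent of $n$, with the following property. Suppose that $\|V\|_\sigma\le L$ and*

$$\langle V,x\rangle\le\langle V,b\rangle-\gamma\|x-b\|^2+\eta$$

*on the cap of $b$. Then $V$ has a unique maximizer $\hat b$ on the cap, and $\langle V,\hat b-x\rangle\ge c\|x-\hat b\|^2$ there. The Hessian at $b$ is at most $-cI$. If $b$ is a critical point, then $\hat b=b$.*

*Proof.* View $f(x)=\langle V,x\rangle$ as a function on the product of spheres. Its first three Riemannian derivatives are bounded by $C_dL$. A unit-speed geodesic from $b$ satisfies $\|x(h)-b\|^2=h^2+O(h^4)$. Adding the hypothesis at $h$ and $-h$ gives

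$$f''(0)\le-2\gamma+Ch+2\eta/h^2.$$

Choose $h$ small, and then $\eta$ small. The Hessian is then at most $-\gamma I$ on a geodesic ball whose radius depends only on $d,\gamma,L$. Every maximizer on the cap lies within $\sqrt{\eta/\gamma}$ of $b$. Strong concavity inside the ball and the hypothesis outside it give all the claims. ∎

**Lemma A.2.** *Let $k=o(n^{d-1})$ and $kn=o(N)$. With probability tending to one, all tensors $V,V'$ of CP rank at most $4k$ satisfy*

$$|\langle\mathcal AV,\mathcal AV'\rangle-\langle V,V'\rangle|\le o(1)\|V\|\|V'\|,\qquad|\langle Z,V\rangle|\le C\sqrt k\,\|V\|.$$

*Moreover, for each $l$, the matrix with columns $\bigotimes_{l'\ne l}a_j^{(l')}$, $j\le k$, has operator norm at most $C$.*

*Proof.* Tensors of rank at most $8k$ are the image of a polynomial map of degree $d$ in $8kdn$ variables. By the sign-pattern bound of Warren (1968), the halfspaces $\{g:\langle g,V\rangle>0\}$ they define have VC dimension $O(kn)$. Under Gaussian measure, the $L^1$ distance between two such halfspaces is the angle between their normals divided by $\pi$.

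The covering bound for VC classes therefore gives $\eta$-nets of size $(C/\eta)^{Ckn}$ for the unit tensors of rank at most $8k$. By Dudley's inequality, their Gaussian width is $O(\sqrt{kn})$. The first two claims follow from the matrix deviation inequality, polarization and Gaussian concentration (Vershynin, 2018, Chapters 8 and 9).

For the last claim, put $p=n^{d-1}$. After multiplication by $\sqrt p$, the columns are independent, centered and isotropic, with norm $\sqrt p$. Their one-dimensional marginals have fourth moments at most $3^{d-1}$. For such vectors, the sample covariance of $2p$ copies has bounded operator norm with probability at least $1-1/p$ (Tikhomirov, 2018). Deleting columns cannot increase the norm. ∎

## B Proof of Proposition 4.1

We first take $s$ fixed. Fix an atom $e$ and put $Z^\perp=(I-P_e)Z$. Apply to $(a,Y)$ a uniformly random element of $O(n)^d$ taking the factors of $b$ to those of $e$. Since $b$ is critical, $Y$ becomes $ve+V$, where $v=\|Y\|_\sigma$ and $P_eV=0$.

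Put $D=d(n-1)$. The Hessian at $e$ is $H(V)-vI$. The $D\times D$ matrix $H(V)$ has zero diagonal blocks. Its $(l,l')$ block is the contraction of $V$ with the factors of $e$ in all other modes. The maximizing atom is almost surely unique, and it has $2^{d-1}$ factorizations. So the Kac–Rice formula (Azaïs & Wschebor, 2009, Chapter 6) gives the probability that the rotated triple $(v,a,V)$ lies in a set $\mathcal C$ as

$$\Pi_n\int\mathbb E\Big[e^{-\frac n2\|ve-sP_ea\|^2}\,|\det(vI-H(V_a))|\ \mathbf 1\{\|ve+V_a\|_\sigma=v,\ (v,a,V_a)\in\mathcal C\}\Big]dv. \tag{10}$$

In this formula $a$ is uniform, $V_a=s(I-P_e)a+Z^\perp$, and

$$\Pi_n=2^{1-d}|S^{n-1}|^d(n/2\pi)^{(D+1)/2}=e^{dn/2+o(n)}.$$

**The determinant.** The matrix $H(V_a)$ differs by rank at most $d$ from a Gaussian Wigner matrix whose variance profile has constant row sums. Its empirical spectrum converges to the semicircle law of variance $d-1$. By Gaussian concentration, any fixed deviation has probability at most $e^{-cn^2}$.

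On the indicator in (10), $\|H(V_a)\|\le dv$. So, for bounded $v$, such deviations contribute $o(1)$. The logarithmic potential of this semicircle law at $v(z)$ is $\frac12((d-1)z-\log z)$. For $v=v(z)+o(1)$ we may consequently use

$$|\det(vI-H(V_a))|\le\exp\Big(\frac{dn}2\big((d-1)z-\log z\big)+o(n)\Big). \tag{11}$$

If also $vI-H(V_a)\succeq cI$, the logarithm is bounded and continuous on the spectrum, and (11) is an equality up to $e^{o(n)}$.

**Step 1: pure noise.** Let $s=0$. By (3), we may restrict (10) to $v=E+o(1)$. The total exponent, divided by $n$, is $F(z_c)/2+o(1)=o(1)$. Thus (8) holds, and $V\simeq Z^\perp$. It follows that

$$\|Ee+Z^\perp\|_\sigma\to E\quad\text{in probability},\qquad O(Ee+Z^\perp)\simeq Z, \tag{12}$$

where $O$ is an independent uniform element of $O(n)^d$.

**Step 2: the remainder of a strong spike.** Let $s>s_c$ and $z=z_s$. Condition on the overlaps, so that $a^{(l)}=\sqrt{1-z}\,e^{(l)}+\sqrt z\,w^{(l)}$ with independent uniform unit vectors $w^{(l)}\perp e^{(l)}$. Let $R_l$ be the inner product of two independent copies of $w^{(l)}$. The density of $V_a$ with respect to $Z^\perp$ has second moment

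$$\mathbb E\exp\Big(n\sum_{Q\subseteq[d],\,|Q|\ge2}(1-z)^{2-|Q|}z^{|Q|-1}\prod_{l\in Q}R_l\Big)\le\mathbb E\exp\Big(nB\sum_lR_l^2\Big),$$

where $B=\frac1d\sum_{i\ge2}\binom di(1-z)^{2-i}z^{i-1}$. Here we used $|\prod_{l\in Q}R_l|\le|Q|^{-1}\sum_{l\in Q}R_l^2$.

Put $h=(d-1)z<1$. Since $(d-2)z/(1-z)\le h$, we have

$$2B\le\sum_{i\ge2}\frac{2h^{i-1}}{i!}=\frac{2(e^h-1-h)}h.$$

This is less than $1$ for $h\le3/4$. To check that $h\le3/4$, note that

$$F\Big(\frac3{4(d-1)}\Big)=d\log\frac{4(d-1)}3-\frac{7d}3+\frac{49}{12}.$$

The right side is convex for $d\ge3$, and both its value and its derivative are positive at $d=3$. Hence $z<z_c<3/(4(d-1))$, and $B<1/2$.

The density of $R_l$ is at most $C\sqrt n\,e^{-(n-4)R_l^2/2}$, so the second moment is bounded. The same holds when the overlaps are perturbed by $o(1)$. By Cauchy–Schwarz, conditionally on such overlaps,

$$\mathbb P(V_a\in A)\le C\,\mathbb P(Z^\perp\in A)^{1/2}. \tag{13}$$

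**Step 3: the maximizer of a strong spike.** Consider a slowly shrinking window around the value $v(z)$ and the overlaps $\sqrt{1-z}$. A uniform atom lies in the overlap window with probability $z^{dn/2}e^{o(n)}$. In the window,

$$\|ve-sP_ea\|^2=d^2z+d(1-z)+o(1).$$

The exponents in (10) and (11) therefore cancel:

$$\frac d2+\frac d2\log z-\frac{d^2z+d(1-z)}2+\frac d2\big((d-1)z-\log z\big)=0. \tag{14}$$

By (12) and (13), with conditional probability tending to one,

$$\langle ve+V_a,x\rangle\le v-\tfrac12(v-E)\|x-e\|^2+o(1)\quad\text{for all atoms }x.$$

Lemma A.1 then shows that the critical point $e$ is the global maximizer, with Hessian at most $-cI$. So (11) is sharp. By (10) and (14), with probability at least $e^{-o(n)}$, the maximizer of $Y$ lies in the window and satisfies (4).

By (7), with probability tending to one, $Y$ is within $o(1)$ of such a tensor with the same $a$. By (4), their maximizers are within $o(1)$ of each other. This proves the limits for the value and the overlaps.

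We may now restrict (10) to a shrinking window of probability $1-o(1)$. Equations (11), (13) and (14) give (8), so $V\simeq Z^\perp$. In the rotated frame, $Y-(\mu(s)-E)b$ equals $(E+o(1))e+V$. Its law before rotation is invariant under $O(n)^d$. Hence (12) gives $Y-(\mu(s)-E)b\simeq Z$.

**Step 4: weak spikes.** Letting $s\downarrow s_c$ after $n\to\infty$ gives $s_ca+Z\simeq Z$. For $s<s_c$, the tensor $sa+Z$ has the law of

$$(s/s_c)(s_ca+Z)+\sqrt{1-s^2/s_c^2}\;Z',$$

where $Z'$ is an independent noise tensor. So $sa+Z\simeq Z$ as well.

Finally, replacing $s$ by $s_n\to s$ changes $Y$ by $o(1)$. If $s>s_c$, it changes $b$ by $o(1)$, by (4). Otherwise, the coefficient of $b$ tends to zero. ∎

## C Proof of Lemma 4.2

Suppose that (4) holds at a strength bounded away from $s_c$ from above. Moving the sample by a small distance $K$ then moves the maximizer by at most $C\sqrt K+o(1)$. So, for fixed indices, all the assertions persist under small perturbations of the sample. For (c), we apply this to the stronger assertion in which the minimum defining $\rho$ is restricted to $I$.

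By (7), it is enough to prove each assertion with probability tending to one. A union bound then covers the polynomially many choices of indices. By passing to subsequences, we may assume that the weights involved converge.

Part (a) follows from Proposition 4.1 and (3).

For (b), sign the factors of $b_i^\circ$ to have positive overlaps with those of $a_i$. The inner product of one of these factors with a factor belonging to $j\ne i$ is odd under a sign change at $i$. It is also stable under small perturbations. The sign argument of Appendix A applies, and it applies to the factors of $a_i$ too.

For (c), let $I=\{1,\dots,m\}$ and $\mu_j=\mu(s_j)$. Let $\tilde b_j$ be the maximizer of $s_ja_j+Z$. The proof of (b) applies to every $\tilde b_j$ with $\lim s_j>s_c$. For the other indices, $\mu_j-E\to0$. Define

$$Z_0=Z,\qquad Z_j=Z_{j-1}+s_ja_j-(\mu_j-E)\tilde b_j.$$

We show by induction that $Z_j\simeq Z$. Since $Z_{j-1}$ is independent of $a_j$, it can be coupled within $o(1)$ to a noise tensor $\tilde Z$ independent of $a_j$. Apply Proposition 4.1 to $s_ja_j+\tilde Z$. If $\lim s_j\le s_c$, this completes the step. Otherwise, near orthogonality gives

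$$\langle s_ja_j+\tilde Z,\tilde b_j\rangle=\mu_j+o(1).$$

By (4), the maximizer of $s_ja_j+\tilde Z$ is within $o(1)$ of $\tilde b_j$, which again completes the step.

Put $\gamma_j=\min(\mu_j,\lambda)-E$. Then $Z+\sum_{j\in I}D_j^\circ=Z_m+\sum_j\gamma_j\tilde b_j$. By (3) and (9), its value at $x$ is at most

$$E+\max_j\gamma_j\langle\tilde b_j,x\rangle_+^{1/3}+o(1).$$

If $s_j<s_0$, then $\gamma_j\le\mu(s_0)-E$. Otherwise $\tilde b_j=b_j^\circ$, and

$$\langle b_j^\circ,x\rangle_+^{1/3}\le1-\tfrac16\min\{1,\|x-b_j^\circ\|^2\}.$$

This proves (c) with $c_0=\min\{\lambda-\mu(s_0),(\lambda-E)/6\}$. ∎

## D Proofs for Section 5

### Proof of Lemma 5.1

The caps of the $b_j^\circ$ are disjoint. On the $j$-th cap, $\rho(x)=\|x-b_j^\circ\|^2$. Outside all caps, $\langle W,x\rangle\le\lambda-c_0/4+2\delta$.

If the maximum of $W$ on the $j$-th cap is below $\lambda-\delta$, put $b_j=b_j^\circ$. Then (5) holds on that cap with $c=\delta$.

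Otherwise, let $b_j$ be a maximizer on the cap. Since $\Delta\le2\delta$, we have $\|b_j-b_j^\circ\|^2\le3\delta/c_0$. Hence $\langle W,b_j^\circ\rangle\ge\lambda-O(\sqrt\delta)$. For small $\delta$, Lemma A.1 applies at $b_j^\circ$. It shows that $b_j$ is unique and that (5) holds on the cap.

By (5), all contact points are among the $b_j$. Comparing the objective at $X$ and at $T$ gives

$$\tfrac12\|\mathcal AU\|^2\le\kappa|\langle Z,U\rangle|+\lambda k\bar s.$$

Since $U$ has rank at most $2k$, Lemma A.2 yields $\|U\|\le C\sqrt k$. ∎

We take $\delta$ small enough that the factors of $b_j$ can be signed to have overlaps with those of $a_j$ bounded below by a positive constant. The group $O(n)^d$ acts on the factors of the $a_j$ and on the rows of $G$. This action preserves the law of the sample and the event $\mathcal G$, and it rotates $Z$, $W$ and the $b_j$ accordingly.

### Proof of Lemma 5.2

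Expand $a_j-a_j'$ in the differences of the factors. By the last bound in Lemma A.2, the first-order terms of $T-T'$ have norm at most $CK$. The remaining terms have total norm at most $CK^2$. Thus

$$\|T-T'\|\le C(K+K^2),\qquad\|Z-Z'\|\le K,\qquad\|\mathcal A-\mathcal A'\|_F\le K\sqrt{n/N}.$$

Let $V$ have rank at most $2k$. By Lemmas A.2 and 5.1,

$$|\langle(\mathcal A^\top\mathcal A-\mathcal A'^\top\mathcal A')U',V\rangle|\le|\langle(\mathcal A-\mathcal A')U',\mathcal AV\rangle|+|\langle\mathcal A'U',(\mathcal A-\mathcal A')V\rangle|\le CK\sqrt{kn/N}\,\|V\|.$$

Applying Lemma A.2 to $U-U'$ now gives

$$\langle W-W',V\rangle=\langle Z-Z'+U-U',V\rangle+o(1)\big(K+\|U-U'\|\big)\|V\|. \tag{15}$$

Take $V=X-X'$, so that $U-U'=T-T'-V$. The right side of (15) is at most $C(K+K^2)\|V\|-\frac12\|V\|^2$. For the left side, $\langle W'-W,X'\rangle\ge0$ and (5) give

$$\langle W-W',X-X'\rangle\ge\sum_jt_j\big(\lambda-\langle W',b_j\rangle\big)\ge c\sum_jt_j\min_i\|b_j-b_i'\|^2.$$

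These two bounds control $\|V\|$, $\|U-U'\|$ and the weighted sum. Taking $V$ to be an atom in (15) proves the remaining claims. ∎

### Proof of Lemma 5.3

**Part (a).** Take $\omega,\omega'\in\mathcal G$ at a small distance $K$, with $b_i$ a contact point. By Lemma 5.2, $\lambda-\langle W',b_i\rangle\le CK$. By (5), $b_i$ is within $C\sqrt K$ of some $b'_{i'}$. The reference atoms $b_j^\circ$ are stable and separated, so $i'=i$.

Thus the signed factors of contact points are stable. Apply the sign argument to each required inner product, on the subset of $\mathcal G$ where the atoms $b_i$ and, if involved, $b_j$ are contact points. A union bound finishes the proof.

**Part (b).** Choose a net of atoms with mesh $\eta$ in each factor and size at most $e^{C_\eta n}$. By (7), there is $K=K(\eta)$ such that any two events of probability at least $\frac12e^{-(C_\eta+1)n}$ contain samples at distance at most $K$.

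Let $\tau\in(0,\eta)$ be a constant, to be chosen in terms of $K$ and $\eta$. For an atom $x$, let $I(x)$ be the set of $j$ such that either $|\langle a_j,x\rangle|>\tau$, or $b_j$ is a contact point with $|\langle b_j,x\rangle|>\tau$. When (a) holds with a small enough tolerance, near orthogonality gives $|I(x)|\le m:=\lceil4/\tau^2\rceil$.

Fix $x$ in the net. Let $\mathcal B_x$ be the set of samples in $\mathcal G$ that satisfy (a) with this tolerance, but for which some minimizer violates

$$\Big|\Big\langle W-Z-\sum_{j\in I(x)}D_j,\,x\Big\rangle\Big|\le\eta(1+t_*). \tag{16}$$

We claim that $\mathbb P(\mathcal B_x)<e^{-(C_\eta+1)n}$ for large $n$. Suppose otherwise.

*Choosing a comparison sample.* For $\omega'\in\mathcal G$, let $\mathcal T'$ be the sum of the tangent spaces at all the $a_j'$ and $b_j'$. Its dimension is at most $2kdn=o(n^d)$. Call $x$ *typical* for $\omega'$ if:

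- all factor overlaps of $x$ with the $a_j'$ and $b_j'$ are at most $n^{-1/3}$ in absolute value;
- the projection of $x$ onto $\mathcal T'$ has norm at most $(k/n^{d-1})^{1/4}$;
- $|\langle W'-Z',x\rangle|\le n^{-1/4}$.

A uniform atom is typical with probability $1-o(1)$, uniformly in $\omega'$. The first condition follows from concentration on the sphere. The other two follow from Markov's inequality, because a uniform atom has covariance $n^{-d}I$ and $\|W'-Z'\|^2\le n^{d-1}\|W'-Z'\|_\sigma^2$.

By rotation invariance, our fixed $x$ is typical on a subset of $\mathcal G$ of probability at least $\mathbb P(\mathcal G)/2\ge\mathbb P(\mathcal B_x)/2$. Hence there are $\omega\in\mathcal B_x$ and $\omega'\in\mathcal G$ at distance at most $K$, with $x$ typical for $\omega'$. By (6),

$$\langle W-Z,x\rangle=\langle U-U',x\rangle+o(1).$$

*Removing the tangent part.* Let $b'_{\pi(j)}$ be the nearest of the $b_i'$ to $b_j$, and define

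$$R=\sum_js_j(I-P_{a_j'})a_j-\sum_jt_j(I-P_{b'_{\pi(j)}})b_j.$$

Then $U-U'-R\in\mathcal T'$. By Lemma 5.2,

$$\sum_js_j\|a_j-a_j'\|^2+\sum_jt_j\|b_j-b'_{\pi(j)}\|^2\le C_K. \tag{17}$$

For any atoms $b,b'$, write $b^{(l)}=\alpha_lb'^{(l)}+w_l$ with $w_l\perp b'^{(l)}$. Then $\|w_l\|\le\|b-b'\|$. In the resulting expansion of $b$, the tensor $(I-P_{b'})b$ consists of the terms with at least two factors $w_l$. Its norm is therefore at most $C\|b-b'\|^2$.

By (17), $\|R\|$ is bounded, and so is $\|U-U'-R\|$. The second typicality condition gives

$$\langle U-U',x\rangle=\langle R,x\rangle+o(1).$$

*Evaluating the remainder.* Let $b'$ be one of the $a_j'$ or $b_j'$. Each term of $(I-P_{b'})b$ that contains a factor of $b'$ contributes at most $n^{-1/3}\|b-b'\|^2$ at $x$. Since $d\ge3$, the one remaining term contributes at most $\|b-b'\|^2\min_l|\langle w_l,x^{(l)}\rangle|$. Therefore

$$|\langle(I-P_{b'})b,x\rangle|\le C\|b-b'\|^2\big(|\langle b,x\rangle|^{1/d}+n^{-1/3}\big).$$

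By (17), the indices outside $I(x)$ contribute at most $CC_K\tau^{1/d}+o(1)$ to $\langle R,x\rangle$. Since $\|P_{b'}x\|\le Cn^{-1/3}$, each index $j\in I(x)$ contributes $\langle D_j,x\rangle+o(1)(1+t_*)$. Choose $\tau$ so that $CC_K\tau^{1/d}<\eta/2$. Then (16) holds for $\omega$, a contradiction. This proves the claim.

*Passing to all atoms.* A union bound gives (16) on the whole net, outside an exponentially unlikely event. For a general atom, use the set $I$ of a nearby net point. We have $\|W-Z\|_\sigma\le C$, and (9) gives $\|\sum_{j\in I}D_j\|_\sigma\le C(1+t_*)$. These constants do not depend on $\eta$ or $m$. So (b) holds with $C\eta$ in place of $\eta$, which suffices. ∎

## E Proof of Theorem 3.1

Fix one weight vector $\theta s$, which we write as $s$. Work on $\mathcal G$, outside the exceptional event of Lemma 5.3.

Let $x=b_j^\circ$, or let $x=b_j$ be a contact point. By near orthogonality, every other $D_i$ contributes $o(1)(1+t_*)$ at $x$. Since $\eta$ is arbitrary in Lemma 5.3(b), we obtain, uniformly in $j$,

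$$\langle W,x\rangle=\langle Z+s_ja_j,x\rangle-t_j\langle b_j,x\rangle+o(1)(1+t_*). \tag{18}$$

At a contact point $b_j$, this gives

$$t_j\le\mu(s_j)-\lambda+o(1)(1+t_*).$$

Hence $t_*$ is bounded, and every contact index has $s_j\ge s_\lambda-o(1)>s_0$.

For any $j$ with $s_j\ge s_0$, take $x=b_j^\circ$ in (18) and use $\|W\|_\sigma\le\lambda$. This gives $t_j\ge\mu(s_j)-\lambda-o(1)$. Therefore

$$t_j=t_j^\circ+o(1)\quad\text{for all }j. \tag{19}$$

At a contact point, (18) now gives $\langle Z+s_ja_j,b_j\rangle\ge\mu(s_j)-o(1)$. By (4),

$$\|b_j-b_j^\circ\|=o(1)\quad\text{for every contact index }j. \tag{20}$$

It follows that $\|D_j-D_j^\circ\|=o(1)$ for all $j$. Lemma 5.3(b) and Lemma 4.2(c) then give $\Delta\le o(1)$. In particular, at each grid value of $\theta$,

$$\mathbb P\big(\mathcal E\cap\{\delta<\Delta\le2\delta\}\big)\le Ce^{-cn}.$$

It remains to move along the grid. On $\mathcal E$, the solution at $\theta=0$ is $X=0$. Then $W=\kappa Z$ and $\Delta<0$.

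The residual is a projection of $y$, so it is a $1$-Lipschitz function of $y$. By Lemma A.2, one grid step changes $W$ by at most $Ckn^{-d}=o(1)$ in spectral norm. By (4), it changes each $b_j^\circ$ by $o(1)$. So it changes $\Delta$ by $o(1)$, and $\Delta$ cannot jump over the interval $(\delta,2\delta]$.

A union bound over the grid shows that $\mathcal G$ holds at $\theta=1$ with probability tending to one. Let $J=\{j:t_j>0\}$. The claims of the theorem follow from the bound on contact indices, (19), (20) and Lemma 4.2(a).

Finally, the unrestricted minimum is attained with at most $k$ terms. So every global minimizer with $r\ge k$ slots is an unrestricted minimizer. ∎

## F Proof of Theorem 3.2

Revealing $a_1,\dots,a_{k-1}$ can only increase the distance. After subtracting their contribution, we may assume $k=1$. In both models, $y$ has independent centered Gaussian entries of variance $1/n+s^2/N$. Condition on a typical $y$, and rotate $\mathbb R^N$ so that $y$ lies on the positive first axis.

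Without the component, $G$ is standard Gaussian. With it, and given $a$, the rows of $G$ are independent with covariance $I-\beta aa^\top$, where $\beta=s^2n/(N+s^2n)$. The first row has mean $\sqrt n\,\tilde sa$ with $\tilde s=s+o(1)$, and the others are centered.

Replacing the covariance of the first row by $I$ costs $o(1)$ in total variation. That row, divided by $\sqrt n$, is then $Y=\tilde sa+Z$. Its likelihood ratio given $a$ is

$$\ell(a,Y)=\exp\big(n\tilde s\langle Y,a\rangle-n\tilde s^2/2\big).$$

Let $a'$ be an independent uniform atom. The function $h(Y)=n^{-1}\log\mathbb E_{a'}\ell(a',Y)$ is $\tilde s$-Lipschitz. By Markov's inequality, $h(Z)\le o(1)$ in probability. By Proposition 4.1, the same holds for $h(s_ca+Z)$. For fixed $\eta>0$, splitting according to the sign of $\langle a,a'\rangle$ gives

$$\mathbb E_{a'}\big[\ell(a',Y)\mathbf 1\{|\langle a,a'\rangle|>\eta\}\big]\le e^{nh(s_ca+Z)-n\tilde s(s_c-\tilde s)\eta}+e^{nh(Z)-n\tilde s^2\eta}.$$

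Let $\mathcal F$ be the set of pairs $(a,Y)$ for which the left side is at most $e^{-cn}$. For small $c$, this set has probability $1-o(1)$ in the model with the component.

Let $L$ be the likelihood ratio of all the rows, multiplied by $\mathbf 1_{\mathcal F}$ and averaged over $a$. Under the model without the component, $\mathbb EL\to1$. For a pair $a,a'$, the other $N-1$ rows contribute to the second moment the factor

$$\big(1-\beta^2\langle a,a'\rangle^2\big)^{-(N-1)/2}\le e^{o(n)\langle a,a'\rangle^2}.$$

Splitting the pairs at $|\langle a,a'\rangle|=\eta$, we obtain

$$\mathbb EL^2\le e^{-cn+o(n)}+\mathbb E\big[e^{Cn|\langle a,a'\rangle|}\mathbf 1\{|\langle a,a'\rangle|\le\eta\}\big].$$

Since $d\ge3$, the last exponent tends to zero in probability. On the indicated event, it is at most $Cn\eta^{1/3}\sum_l\langle a^{(l)},a'^{(l)}\rangle^2$. So the integrand is uniformly integrable for small $\eta$, and $\mathbb EL^2\le1+o(1)$.

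Hence $L\to1$ in $L^2$. The full likelihood ratio is at least $L$ and has mean one, so it tends to one in $L^1$. This proves the first claim.

Changing the variance of $N$ independent Gaussians by a factor $1+O(n/N)$ costs $O(n/\sqrt N)$ in total variation. This proves the second. ∎
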